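\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\exe}{\stackrel{\cdot}{=}}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\gexe}{\stackrel{\cdot}{\ge}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Perr}{\bar{P}_{\mathrm{err}}}
\newcommand{\Pecl}{\tilde{P}_{\mathrm{ecl}}}

\begin{document}
\title{A Counting Proof of the Optimality of Variable--Rate Binning\\
for Non--Degenerate Slepian--Wolf Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that, outside certain degenerate cases, correlating each source vector with its random bin does not improve the trade--off between the error exponent and the excess code--length exponent in Slepian--Wolf (S--W) coding of finite--alphabet memoryless sources. Uniform binning at type--dependent rates does at least as well. We give a short, self--contained proof, which never calculates the error exponent of the correlated ensemble. It rests on one inequality about occupied bins, valid for arbitrary independent binning, and on a swap of two coordinates.

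The assertions about code lengths and about the single--letter expressions are proved without assumptions. The comparison of error probabilities is proved under an explicit form of the exclusion of degenerate cases: at a dominant joint type, the bins must not rule out the dominant kind of error. Examples show that this condition cannot be omitted. The exponent of uniform binning then has its usual single--letter form, provided that the minimum over types converges to the infimum over distributions, as it does for continuous rate functions.

\medskip\noindent
{\bf Index Terms:} Slepian--Wolf coding, random binning, variable--rate coding, error exponent, occupancy.
\end{abstract}

\section{Introduction}

In S--W coding \cite{SW}, two correlated sources are encoded separately and decoded together. The standard random code assigns a uniformly distributed bin to each source vector. Variable--rate S--W (VRSW) codes \cite{CHJL,WM} keep the uniform distribution, but let the number of bins depend on the type of the vector.

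Merhav \cite{M} asked whether more can be gained by drawing the bin from a {\it random--binning channel} (RBC), whose input is the source vector. The bin then resembles the source vector, and so it excludes many competitors. His main result \cite[Theorem 1]{M} is that, degenerate cases aside, nothing is gained in the exponents. One may replace the channel, within each type, by its output marginal.

The proof in \cite{M} first determines the error exponent of a general RBC. This takes a universal decoder that combines three metrics, an enumeration of joint types of four vectors, and a matching lower bound, which is outlined with a reference to \cite{Masync}. Chains of entropy inequalities then compare the resulting formulas. Matching lower bounds for two encoders are delicate, because competing pairs that share a component do not collide independently. The customary tool is de Caen's second--moment inequality \cite{dC}; see \cite{SMG,Muniv}.

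Our starting point is that the theorem needs much less. It needs an upper bound on the error probability only for uniform binning, where the ordinary minimum entropy decoder suffices. For the RBC it needs only a lower bound, and this bound should depend on nothing but the number of bins. We obtain it by counting occupied bins. The count is indifferent to the binning distributions, and it treats the three kinds of decoding error at once. It leaves one correction term, which a swap of two coordinates removes.

The same swap identifies the degenerate cases. In \cite{M}, they are excluded by assuming that the bins do not determine the source pair, and they are explained by the emptiness of a set of confusable vectors. The assumption, read literally, is not enough (Section 4). We therefore use a precise form of the explanation: confusion must be possible for the dominant type and kind of error. For the limiting formula, we also require the minimum over types to converge to the infimum over distributions, which is tacit in \cite{M}.

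Several ingredients are borrowed. The upper bound is Csisz\'ar's minimum entropy argument \cite{C}, with type--dependent rates as in \cite{WM}. The comparison of the single--letter expressions condenses Merhav's own calculation, and the comparison of the error probabilities does not use it. In the occupancy inequality, the convexity step is the one familiar from collision bounds for hashing \cite{CW}, and the conditioning step is an elementary case of Harris' inequality \cite{H}. The contribution here is the lower bound assembled in Lemmas 1 and 2.

Sections 2 and 3 fix the notation and the model. Section 4 states and discusses the results, and Section 5 proves them.

\section{Notation Conventions}

All alphabets are finite, logarithms are binary, and $[t]_+=\max\{t,0\}$. Vectors have length $n$ and are set in bold face. We write $\hat{P}_{\bx}$ for the type of $\bx$, $\calT(Q)$ for the class of type $Q$, and $\calT(\bx|\by)$ for a conditional type class. Entropies under $Q$ are denoted by $H_Q$, empirical entropies by $\hat{H}$, and divergence by $D(\cdot\|\cdot)$. The relation $a_n\lexe b_n$ means $a_n\le 2^{o(n)}b_n$, uniformly over types, and $\exe$ means that this holds in both directions.

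The only outside facts we use are the basic estimates of the method of types \cite{CK}. The number of types is polynomial in $n$, and for a memoryless source $P$,
\begin{equation}
\label{types}
|\calT(Q)|\exe 2^{nH(Q)},\qquad
|\calT(\bx|\by)|\exe 2^{n\hat{H}(\bx|\by)},\qquad
P(\calT(Q))\exe 2^{-nD(Q\|P)}.
\end{equation}

\section{Problem Setting and Objectives}

A memoryless source $P_{XY}$ emits $(\bx,\by)$. The encoders send $f(\bx)\in\mathcal{U}^n$ and $g(\by)\in\mathcal{V}^n$, and we call $\phi(\bx,\by)=(f(\bx),g(\by))$ the {\it bin} of the pair. All the values $f(\bx)$ and $g(\by)$ are drawn independently, and the decoder knows $f$ and $g$.

An {\it assignment} attaches a channel $Q^*_{U|X}$ to each distribution $Q_X$. Let $Q_U^*$ be the resulting output marginal. A second assignment attaches $Q^*_{V|Y}$ and $Q_V^*$ to each $Q_Y$.\footnote{At length $n$, the numbers $nQ_X(x)Q^*_{U|X}(u|x)$ are rounded up or down to integers, preserving their sums over $u$, and likewise for $V$. Quantities at length $n$ refer to the rounded channels. Rounding changes the rates by $o(1)$, uniformly. Our finite--length arguments apply to any choice of conditional types, which may vary with $n$.} We compare two ensembles. For $\bx$ of type $Q_X$:
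\begin{enumerate}
\item In the RBC ensemble $(A,B)$, $f(\bx)$ is uniform over $\{\bu:\hat{P}_{\bx\bu}=Q_X\times Q^*_{U|X}\}$.
\item In the VRSW ensemble $(A^\circ,B^\circ)$, $f(\bx)$ is uniform over $\calT(Q_U^*)$.
\end{enumerate}
In each ensemble, $g(\by)$ is drawn analogously.

Let $\Perr$ be the error probability of the maximum a posteriori (MAP) decoder, averaged over the ensemble.\footnote{Counting every tie as an error changes $\Perr$ by a factor of at most 2. In each bin at most one more pair is counted, and it has an equally likely partner that was counted already.} Its exponent is $\bE_{\mathrm{err}}=\lim_n(-\frac1n\log\Perr)$, read as an upper limit if the limit does not exist. For thresholds $\tilde{R}_X$ and $\tilde{R}_Y$, the excess code--length probability is, as in \cite{M},
\[
\Pecl=\Pr\{\hat{H}(f(\boldsymbol{X}))\ge\tilde{R}_X,\ \hat{H}(g(\boldsymbol{Y}))\ge\tilde{R}_Y\}.
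\]

We index the three kinds of error by $k$: an error in $\bx$ alone, in $\by$ alone, or in both. For $Q=Q_{XY}$, put
\[
\begin{array}{c|ccc}
k & R_k & H_k & M_k\ \mbox{(for types)}\\ \hline
1 & H(Q_U^*) & H_Q(X|Y) & |\calT(Q_U^*)|\\
2 & H(Q_V^*) & H_Q(Y|X) & |\calT(Q_V^*)|\\
3 & R_1+R_2 & H_Q(X,Y) & M_1M_2
\end{array}
\]
and
\[
e_k(Q)=D(Q\|P_{XY})+[R_k-H_k]_+ .
\]
Let $E_n$ be the minimum of $e_k(Q)$ over $k$ and over types $Q$ of length $n$. Let $E=\min_k\inf_Qe_k(Q)$, where $Q$ now ranges over all distributions. If the rate functions $R_1$ and $R_2$ are continuous, then $E_n\to E$.

The {\it Markov extension} of $Q$ is the law $Q(x,y)Q^*_{U|X}(u|x)Q^*_{V|Y}(v|y)$. We call $Q$ {\it $k$--ambiguous} if this law gives positive probability to two quadruples
\begin{equation}
\label{amb}
(x,y,u,v)\ne(x',y',u,v),\qquad\mbox{with $y=y'$ if $k=1$, and $x=x'$ if $k=2$.}
\end{equation}
For $k=1,2,3$, this says that $H(X|Y,U)$, $H(Y|X,V)$ or $H(X,Y|U,V)$, respectively, is positive under the extension. Let $E_n'$ be defined like $E_n$, but with $Q$ restricted to $k$--ambiguous types. The assignments are {\it non--degenerate} if $E_n'-E_n\to0$. Thus, ambiguity is required for just one nearly minimizing pair $(k,Q)$ at each length.

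Finally, the theorem of \cite{M} also concerns the single--letter expressions
\begin{equation}
\label{single}
\bE_k(Q^*_{U|X},Q^*_{V|Y})=\inf\big\{D(Q_{XY}\|P_{XY})+h-H_Q(W|X,Y)+[h-H_Q(Z|Z',W)]_+\big\}.
\end{equation}
The infimum is over all $Q_{UVXY}$ with $Q_{U|X}=Q^*_{U|X}$ and $Q_{V|Y}=Q^*_{V|Y}$, and
\[
\begin{array}{c|cccc}
k & Z & Z' & W & h\\ \hline
1 & X & Y & U & H_Q(U|X)\\
2 & Y & X & V & H_Q(V|Y)\\
3 & (X,Y) & \mbox{constant} & (U,V) & H_Q(U|X)+H_Q(V|Y).
\end{array}
\]
We take (\ref{single}) only as a definition, and do not assume that it equals any error exponent.

\section{Asymptotic Optimality of VRSW Codes}

For a non--empty set $\calS$ of source pairs, let $\epsilon(\calS)$ be the probability that a uniformly chosen member of $\calS$ shares its bin with another member. The first lemma needs neither types nor symmetry.

\begin{lemma}
Let the values $f(\bx)$ and $g(\by)$ be independent, with arbitrary distributions. Suppose that the bins of the members of $\calS$ lie in a fixed set of size $M$, and that $\Pr\{\phi(s)=w\}\le\delta$ for all $s\in\calS$ and all $w$. Then $\epsilon=\epsilon(\calS)$ satisfies
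\[
\epsilon+\delta\ \ge\ (1-\epsilon)^2\,\frac{|\calS|}{M}.
\]
\end{lemma}

Apart from $\delta$, this says that collisions are at least about as likely as under uniform binning. The next lemma disposes of $\delta$. A {\it $k$--section} of $\calT(Q)$ is the set of its members with a given $\by$ if $k=1$, the set of its members with a given $\bx$ if $k=2$, and the whole class if $k=3$.

\begin{lemma}
Let $\calS$ be a $k$--section of $\calT(Q)$. If $Q$ is $k$--ambiguous, then in both ensembles
\[
\epsilon(\calS)\ \ge\ \frac{1}{8n^4}\min\left\{1,\frac{|\calS|}{M_k}\right\}.
\]
If $Q$ is not $k$--ambiguous, then $\epsilon(\calS)=0$ in the RBC ensemble.
\end{lemma}

Within a section, therefore, correlation either eliminates collisions altogether or saves at most a polynomial factor. We can now state the main result.

\begin{theorem}
For every source $P_{XY}$ and every pair of assignments, the following hold.
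\begin{enumerate}
\item[(a)] $\Pecl(A^\circ,B^\circ)=\Pecl(A,B)$ for all $n$ and all thresholds.
\item[(b)] If the assignments are non--degenerate, then
\[
\Perr(A,B)\ \gexe\ \Perr(A^\circ,B^\circ)\ \exe\ 2^{-nE_n}.
\]
If also $E_n\to E$, then $\bE_{\mathrm{err}}(A,B)\le\bE_{\mathrm{err}}(A^\circ,B^\circ)=E$.
\item[(c)] For $k=1,2,3$,
\[
\bE_k(Q^*_{U|X},Q^*_{V|Y})\ \le\ \bE_k(Q_U^*,Q_V^*)\ =\ \inf_{Q_{XY}}e_k(Q_{XY}).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) give \cite[Theorem 1]{M} as a statement about its formulas, with no hypothesis. Parts (a) and (b) give it as a statement about codes. Three comments are in order.

\paragraph{1. A sufficient condition.}
Suppose that $Q_X\times Q^*_{U|X}$ and $Q_Y\times Q^*_{V|Y}$ are continuous in $Q_X$ and $Q_Y$. Suppose also that every $Q$ with the same support as $P_{XY}$ is 1--ambiguous and 2--ambiguous, and hence 3--ambiguous. Approximate such a $Q$ by types with the same support. By continuity of entropy, these types are eventually ambiguous for all $k$, and their values of $e_k$ tend to $e_k(Q)$. Such distributions $Q$ are dense in the set where $e_k$ is finite, and $e_k$ is continuous on that set. Hence $\limsup E_n'\le E$. Since $E_n'\ge E_n\ge E-o(1)$, both hypotheses of part (b) hold.

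\paragraph{2. The hypotheses cannot be omitted.}
Let $X$ and $Y$ be independent fair bits, let $U=X$, and let $V$ be uniform over four letters, independently of $Y$. The bins do not determine the source pair, since two vectors $\by$ can collide. The RBC reveals $\bx$, so the union bound gives $\Perr(A,B)\lexe2^n4^{-n}$. The VRSW ensemble, however, throws the $M_1$ vectors of a type class into $M_1$ bins. A non--constant $\bx$ then collides with probability $1-(1-1/M_1)^{M_1-1}\ge\frac12$. All pairs are equally likely, so
\[
\bE_{\mathrm{err}}(A^\circ,B^\circ)=0<1\le\bE_{\mathrm{err}}(A,B).
\]

The formula for the exponent can fail as well. Let $X=Y$ be a fair bit, and let $U$ and $V$ be uniform over four letters, independently of the source. Then $\Perr(A^\circ,B^\circ)\lexe2^n16^{-n}$, so the exponent is at least 3, whereas $E\le e_1(P_{XY})=2$.

As for the condition $E_n\to E$, the first assertion of part (b) shows that, for non--degenerate assignments, it is necessary for $-\frac1n\log\Perr(A^\circ,B^\circ)$ to converge to $E$.

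\paragraph{3. General RBCs.}
The wider class in \cite{M} consists of channels $\tilde{A}(\bu|\bx)$ and $\tilde{B}(\bv|\by)$ that depend only on the joint types. For each source type, take the most probable conditional type as the assignment. Then $\tilde{A}\ge A/K$ and $\tilde{B}\ge B/K$, with $K$ polynomial in $n$. A code from $(\tilde{A},\tilde{B})$ can thus be generated by retaining each value of a code from $(A,B)$ independently with probability $1/K$, and otherwise drawing it from the residual distribution. An excess length involves two values, and a collision involves at most four. So $\Pecl$ and $\epsilon(\calS)$ are at least $K^{-4}$ times their values under $(A,B)$, and the lower bound (\ref{lower}) below carries over. Whenever the selected assignments are non--degenerate, the VRSW ensemble is therefore as good as $(\tilde{A},\tilde{B})$ in both exponents.

\section{Proofs}

\subsection{Proof of Lemma 1}

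Let $p_s(w)=\Pr\{\phi(s)=w\}$, and let $q(w)$ be the probability that bin $w$ is occupied by some member of $\calS$. Then
\begin{equation}
\label{occ}
\sum_{s\in\calS}p_s(w)\ge q(w),\qquad\qquad \sum_wq(w)\ge(1-\epsilon)|\calS|.
\end{equation}
The first inequality is the union bound. The second holds because the number of occupied bins is at least the number of members that are alone in their bins.

Fix $s=(\bx,\by)$ and $w=(\bu,\bv)$ with $p_s(w)>0$. By independence, conditioning on $\phi(s)=w$ amounts to overwriting $f(\bx)$ with $\bu$ and $g(\by)$ with $\bv$. This removes no pair from bin $w$. Without conditioning, $w$ contains a member other than $s$ with probability at least $q(w)-\delta$, so the same bound holds after conditioning. Averaging over $s$ and $w$, and then using (\ref{occ}) and the Cauchy--Schwarz inequality, we get
\[
\epsilon+\delta\ \ge\ \frac1{|\calS|}\sum_{s,w}p_s(w)q(w)
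\ \ge\ \frac1{|\calS|}\sum_wq(w)^2
\ \ge\ \frac{\big(\sum_wq(w)\big)^2}{M|\calS|}
\ \ge\ (1-\epsilon)^2\frac{|\calS|}{M}.
\]

\subsection{Proof of Lemma 2}

If two members of $\calS$ can share a bin in the RBC ensemble, then any coordinate where they differ exhibits (\ref{amb}). This proves the second assertion.

For the first, note that on $\calS$, each $f(\bx)$ is uniform over a set of some fixed size $L_1$, and each $g(\by)$ over a set of some fixed size $L_2$. Put $L_3=L_1L_2$. If $k=1$, all members have the same $\by$, so we may replace $g$ by a constant without changing $\epsilon=\epsilon(\calS)$. If $k=2$, we do the same with $f$. Lemma 1 then applies with $M=M_k$ and $\delta=1/L_k$.

Given $(\bx,\by)\in\calS$, choose coordinates $i$ and $j$ that carry the two letter pairs in (\ref{amb}). Swapping them gives a different member $(\tilde{\bx},\tilde{\by})$ of $\calS$. We claim that
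\begin{equation}
\label{swap}
\Pr\{f(\tilde{\bx})=f(\bx)\}\ \ge\ \frac1{n^2L_1}.
\end{equation}
This is clear if $\tilde{\bx}=\bx$. It is also clear in the VRSW ensemble, where $f(\tilde{\bx})$ and $f(\bx)$ are uniform over the same set.

In the remaining case, $x_i\ne x_j$, and the RBC generates $\bu=f(\bx)$ by shuffling fixed collections of letters, independently on the positions of each source letter. Thus $u_i$ and $u_j$ are independent, with laws $Q^*_{U|X}(\cdot|x_i)$ and $Q^*_{U|X}(\cdot|x_j)$. By (\ref{amb}), these laws have a common letter in their supports, and their non--zero probabilities are at least $1/n$. Hence $u_i=u_j$ with probability at least $1/n^2$. On that event, $(\tilde{\bx},\bu)$ has the same joint type as $(\bx,\bu)$, so the independent draw $f(\tilde{\bx})$ equals $\bu$ with probability $1/L_1$. This proves (\ref{swap}).

The same argument applies to $g$, which is independent of $f$. Therefore $\epsilon\ge\delta/n^4$ for every $k$, and Lemma 1 yields
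\[
2n^4\epsilon\ \ge\ \epsilon+\delta\ \ge\ (1-\epsilon)^2|\calS|/M_k.
\]
Either $\epsilon\ge\frac12$, or this gives $\epsilon\ge|\calS|/(8n^4M_k)$.

\subsection{Proof of Theorem 1}

\paragraph{Part (a).}
In both ensembles, $f(\bx)$ has type $Q_U^*$ and $g(\by)$ has type $Q_V^*$. The excess code--length event is thus the same set of source pairs.

\paragraph{Part (b).}
Let $(k,Q)$ attain $E_n'$. Among the members of $\calT(Q)$ that share a bin with another member, any decoder recovers at most half. These members are equally likely, and the $k$--sections partition $\calT(Q)$. By (\ref{types}), the sections have size $|\calS|\exe2^{nH_k}$, and $M_k\exe2^{nR_k}$. Lemma 2 therefore gives, in both ensembles,
\begin{equation}
\label{lower}
\Perr\ \ge\ \frac{P(\calT(Q))}{16n^4}\min\left\{1,\frac{|\calS|}{M_k}\right\}\ \exe\ 2^{-ne_k(Q)}\ =\ 2^{-nE_n'}.
\end{equation}

For an upper bound in the VRSW ensemble, decode to the pair of least joint empirical entropy in the bin. Let the true pair have type $Q$. An error requires a competitor with $\hat{H}(\bx',\by')\le H_Q(X,Y)$. If $\by'=\by$, this inequality reads $\hat{H}(\bx'|\by)\le H_1$, and symmetrically if $\bx'=\bx$. By (\ref{types}), the number of competitors of kind $k$ is thus $\lexe2^{nH_k}$. Each of them falls in the true bin with probability at most $1/M_k$, because $f(\bx)$ and $g(\by)$ are uniform over $M_1$ and $M_2$ values and are independent of all other draws. The MAP decoder does at least as well as this decoder, so
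\begin{equation}
\label{upper}
\Perr(A^\circ,B^\circ)\ \lexe\ \sum_Q\sum_{k=1}^32^{-nD(Q\|P_{XY})}\min\{1,2^{n(H_k-R_k)}\}\ \exe\ 2^{-nE_n}.
\end{equation}
When $E_n'-E_n\to0$, the bounds (\ref{lower}) and (\ref{upper}) match, and both assertions follow.

\paragraph{Part (c).}
Evaluate (\ref{single}) at the Markov extension of an arbitrary $Q_{XY}$. There, $h=H_Q(W|X,Y)=H_Q(W|Z,Z')$, and the chain rule gives
\[
h-H_Q(Z|Z',W)=H_Q(W|Z')-H_Q(Z|Z')\le R_k-H_k.
\]
Hence $\bE_k\le\inf e_k$, both for the given assignments and for their marginals, which have the same $R_k$. For the marginals, every admissible $Q_{UVXY}$ satisfies $h=R_k\ge H_Q(W|X,Y)$ and $H_Q(Z|Z',W)\le H_k$. The objective in (\ref{single}) is then at least $e_k(Q_{XY})$, which gives the equality and completes the proof.

\end{document}
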